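# Fixed-Distribution Rates for Networked Information Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the networked learning model of Kearns, Roth, and Ryu [KRR26], each agent on a path observes some features and its predecessor's prediction, and forwards a least-squares fit. Suppose any $M$ consecutive agents together observe all features. Bateni et al. [BHH+26b] showed that the worst-case excess error at depth $D$ is then $\Theta(\min\{1,M^2/D\})$. Their hard distribution is tuned to $D$, and they proved that a fixed distribution on finitely many features converges geometrically.

We determine how much of this speedup survives without a bound on the dimension. For covered paths, none does: one Gaussian distribution with countably many features has error $\Theta(\min\{1,M^2/D\})$ at every depth. Up to any finite horizon, $M$ features already suffice when $M\ge4$. For $M$ parties that take turns in a fixed order, a logarithmic speedup survives, and we find its exact exponent. A single such instance can have error $\Omega(1/(D\log^\gamma D))$ at every depth **if and only if $\gamma>2/M$**. The errors of two alternating parties always have a finite sum, while the errors of three parties need not.

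The exponent comes from the failure of Kato's square root property for products of three or more projections. All our lower bounds also hold for logistic classification with logit passing.

## 1 Introduction

A pipeline of learning agents is often built for one task and then extended. The data stay the same, and agents or rounds are added until the output is good enough. The designer therefore cares about the error curve of that task. A minimax rate need not describe any such curve, because the worst task may change with the number of agents. How slowly can the error fall when the distribution is chosen first and the depth grows afterwards?

We ask this in the model of Kearns, Roth, and Ryu [KRR26]. Agents $A_1\to A_2\to\cdots$ predict a common label $Y$. Agent $A_t$ regresses $Y$ on its own features and on the prediction $f_{t-1}$, and outputs the fit $f_t$. Its excess error $\mathcal E_t$ is measured against the best linear predictor $f^\star$ from all features. The path is *$M$-covered* if no feature is missed by $M$ agents in a row. With bounded feature moments and a bounded coefficient $\ell_1$ norm, [KRR26] proved $\mathcal E_D=O(M/\sqrt D)$.

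Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam [BHH+26b] improved this to $O(M^2/D)$ and matched it for each $D\ge M^2$. In their example the error is already $O(M^2/D)$ at the first agent, and it then barely moves for $D$ steps. They also proved an obstruction to using one distribution for all depths: with finitely many features, $\mathcal E_D=O(q^{D/M})$ for some $q<1$ that depends on the distribution and on $M$.

The proof of this obstruction uses compactness of the unit sphere of the feature span. The $O(M^2/D)$ bound, in contrast, is dimension-free, and it also applies to agents with countably many features, such as kernel learners. This leaves open whether fixing the distribution gives any dimension-free gain.

### 1.1 Our Contributions

We answer this question for covered paths and for *$M$-cyclic* paths, on which the feature sets repeat with period $M$. The examples in [KRR26] and [BHH+26b] are both cyclic. Table 1 compares the bounds.

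| Quantity | Paths | From [BHH+26b] | This work |
|---|---|---|---|
| Depths $M^2\le t\le N$ at which one finite instance has error $\Omega(M^2/t)$ | cyclic | $t=\Theta(N)$ | all of them |
| Worst-case $\sum_{t\le N}\mathcal E_t$, for $N\ge2M^2$ | cyclic or covered | between $\Omega(M^2)$ and $O(M^2\log\frac N{M^2})$ | $\Theta(M^2\log\frac N{M^2})$ |
| Lower bound that one instance meets at all $t$ | covered | no polynomial bound with finitely many features | $\Theta(\min\{1,M^2/t\})$ |
| Lower bound that one instance meets at all $t$ | cyclic | no polynomial bound with finitely many features | $1/(t\log^\gamma t)$ iff $\gamma>2/M$ |

*Table 1. The first two rows assume $M\ge4$ ($M\ge 8$ for the earlier lower bounds). In the last two rows our instances have countably many features.*

Our lower-bound instances are *normalized*: the features are centered, jointly Gaussian, and have variance at most $2$, and the label has variance $1$ and is a combination of two features with coefficient $\ell_1$ norm at most $3$. Our upper bound needs only an *admissible* instance, meaning that $f^\star=\sum_\ell w_\ell x_\ell$ with
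$$L:=\Big(\sum_\ell|w_\ell|\Big)\sup_\ell\|x_\ell\|_2<\infty .$$

#### 1.1.1 Regression

The first result stays inside the finite model of [BHH+26b].

**Theorem 1 (All depths up to a horizon).** *For every $M\ge4$ and $N\ge1$, there is a normalized $M$-cyclic instance with $M$ features, one per agent, such that*
$$\mathcal E_t\ge\frac1{54}\min\Big\{1,\frac{M^2}t\Big\}\qquad(1\le t\le N).$$

*Proof sketch.* Two nearly equal features let the second agent put a noise variable into the prediction. Later agents can barely observe this noise. They can reduce it only by shrinking the whole incoming prediction and repairing the signal, which is slow. ∎

So the geometric phase can be postponed as long as we like, with the error following the worst-case curve until then. With countably many features that phase need never begin.

**Theorem 2 (One distribution for all depths).** *For every $M\ge2$, there is a normalized $M$-covered instance with countably many features such that, for all $t\ge1$,*
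$$\mathcal E_t=\frac1{12+7t/\lfloor M/2\rfloor^2}\ge\frac1{75}\min\Big\{1,\frac{M^2}t\Big\}.$$

*Proof sketch.* We prescribe the residuals first and let their noise drift through an infinite sequence of independent variables. We then split each desired prediction into two features. Each of these is uncorrelated with some residual in every block, so covering it does not help the path. ∎

This schedule never repeats. Our main results show that repetition changes the answer by a power of $\log t$ that depends on the number of parties.

**Theorem 3 (Cyclic lower bound).** *For every $M\ge2$ and $\gamma>2/M$, there are a normalized $M$-cyclic instance with countably many features and a constant $c>0$ such that*
$$\mathcal E_t\ge\frac c{t\log^\gamma t}\qquad(t\ge2).$$

**Theorem 4 (Cyclic upper bound).** *For every admissible $M$-cyclic instance, as $D\to\infty$,*
$$\sum_{t\le D}\mathcal E_t=\begin{cases}O(1),&M=2,\\ o\big(\log^{1-2/M}D\big),&M\ge3.\end{cases}$$
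*In particular, $\liminf_{t\to\infty}t(\log t)^{2/M}\,\mathcal E_t=0$.*

*Proof sketch of Theorems 3 and 4.* For the lower bound we use one rotating component for each time scale $4^k$, with amplitude $k^{-\gamma/2}$. If the components were orthogonal, their sum would have finite norm only for $\gamma>1$. For $M\ge3$ we can correlate them so that they largely cancel in the sum, while each still decays at its own speed. This lowers the threshold to $2/M$.

For the upper bound we first study plain cyclic projections. If $T$ is one pass, the numerical range of $I-T$ lies in a sector of half-angle $\frac\pi2(1-\frac2M)$. Harnack's inequality turns this angle into the exponent $1-2/M$. The agents also rescale the incoming prediction, which makes the process nonlinear. We show that a large total error forces a large total shrinkage, and that the projection estimate limits the shrinkage. ∎

Theorem 1 shows that the constants in Theorem 4 must depend on the instance. Theorem 4 concerns a path with no additional incoming edges.

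#### 1.1.2 Classification

In the protocol of [BHH+26a], agents minimize binary cross-entropy (BCE) and forward logits.

**Corollary 5 (Classification).** *Take a centered Gaussian instance with $Y=f^\star$ and $\operatorname{Var}Y=1$, and draw a binary label with logit $Y$. The excess BCE loss of $A_t$ lies between $c_0\mathcal E_t$ and $\mathcal E_t/8$, for a universal $c_0>0$. Hence Theorems 1–3 hold for classification up to constant factors, and Theorem 4 holds for admissible instances of this form.*

### 1.2 Additional Related Work

**Networked aggregation.** Pal [Pal26] and [BHH+26b] sharpened the analysis of the example of [KRR26], in a range of depths bounded by the square of its number of features. Both write part of the residual as a positive mixture of iterates of a linear map. Equation (4) below is a general form of that device. Our construction for Theorem 3 takes the rotation by $2\pi/M$ from the lower bound in [BHH+26b]. The later paper [BHH+26c] proves an $\Omega(1/D)$ bound for every single-feature schedule, again with a distribution that depends on $D$. It also uses an inversion of predictions related to our normalized residuals.

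**Cyclic projections.** Let $T$ be a product of orthogonal projections, and let $b$ lie in the sum of their kernels. Reich and Zalas [RZ23] proved $\|T^nb\|=O(n^{-1/2})$, answering a question of Borodin and Kopecká [BK20], and the power $1/2$ cannot be increased. Our Lemmas 4 and 7 locate the logarithmic correction. Numerical ranges of such products were studied in [DD99, BS16, SNW+23]. These results do not apply directly to agents, who rescale their input.

**Square roots of operators.** Kato [Kat61] compared fractional powers of an accretive operator and its adjoint below the exponent $1/2$. McIntosh [McI72] showed that the comparison can fail at $1/2$. Appendix A is a quantitative form of Kato's analytic-function argument. The geometric scales in Section 5 are in the spirit of McIntosh's example, and the exponentials in a weighted $L^2$ space follow Babenko [Bab48].

**Zigzagging.** The mechanism in Theorem 1 resembles the slow removal of a bad starting point by the Frank–Wolfe method [CC68].

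## 2 Preliminaries

### 2.1 Model and Benchmark

We write $\langle X,X'\rangle=\mathbb E[XX']$ and $\|X\|^2=\mathbb E[X^2]$. An *instance* consists of a label $Y\in L^2$, at most countably many features $x_\ell\in L^2$, and feature sets $S_1,S_2,\dots$. Let $V_t$ be the closed span of the features in $S_t$. Starting from $f_0=0$, the prediction $f_t$ is the orthogonal projection of $Y$ onto $V_t+\mathbb Rf_{t-1}$. With finitely many features, this is the protocol of [KRR26] on a path.

**Definition 1.** An instance is *$M$-covered* if $S_{t+1}\cup\dots\cup S_{t+M}$ contains every feature for each $t\ge0$. It is *$M$-cyclic* if, in addition, $S_{t+M}=S_t$ for all $t$.

The global predictor $f^\star$ is the projection of $Y$ onto the closed span of all features. Replacing $Y$ by $f^\star$ changes no prediction and no excess error, so we assume $Y=f^\star$. With $r_t=Y-f_t$, the excess error is $\mathcal E_t=\|r_t\|^2$, and it is non-increasing in $t$.

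Every separable real Hilbert space is isometric to a space of centered jointly Gaussian variables. We may therefore describe Gaussian instances by vectors.

### 2.2 Regression Facts Used Later

The residual $r_t$ is orthogonal to $V_t$, $f_{t-1}$, and $f_t$. In particular $\langle r_t,Y\rangle=\mathcal E_t$.

**Lemma 1 (Normalized residuals).** *If $\mathcal E_t>0$, then $u_t=r_t/\mathcal E_t$ satisfies $u_t\perp V_t$, $\langle u_t,Y\rangle=1$, and $\|u_t\|^2=1/\mathcal E_t$. For $t\ge2$ it also satisfies $u_t-u_{t-1}\perp u_{t-1}$, so*
$$1/\mathcal E_t-1/\mathcal E_{t-1}=\|u_t-u_{t-1}\|^2 .$$

*Proof.* The first three claims are immediate. Since $r_t\perp f_{t-1}$, we have $\langle r_t,r_{t-1}\rangle=\langle r_t,Y\rangle=\mathcal E_t$. Dividing by $\mathcal E_t\mathcal E_{t-1}$ gives $\langle u_t,u_{t-1}\rangle=\|u_{t-1}\|^2$. ∎

Part (b) of the next lemma is the upper bound of [BHH+26b]. We include a short proof to cover countably many features.

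**Lemma 2.** *Consider an admissible $M$-covered instance.*

*(a) If $\langle y_0,Y\rangle=1$ and $y_j\perp V_{t+j}$ for $1\le j\le M$, then $\sum_{j=1}^M\|y_j-y_{j-1}\|^2\ge1/(L^2M)$.*

*(b) $\mathcal E_D\le L^2M^2/D$ for all $D$.*

*Proof.* Each feature $x_\ell$ is orthogonal to some $y_{j(\ell)}$. Hence
$$1=\sum_\ell w_\ell\langle y_0-y_{j(\ell)},x_\ell\rangle\le L\sum_{j=1}^M\|y_j-y_{j-1}\|,$$
and Cauchy–Schwarz gives (a).

For (b), assume $\mathcal E_D>0$. By (a) and Lemma 1, $1/\mathcal E_t$ grows by at least $1/(L^2M)$ in every $M$ steps. Also $1/\mathcal E_1\ge1/\|Y\|^2\ge1/L^2$. Thus $1/\mathcal E_D\ge\lceil D/M\rceil/(L^2M)$. ∎

## 3 Instances That Are Hard at Every Depth

By Lemma 1, it suffices to start $u_t$ at constant norm and move it by $O(1/M)$ per step.

### 3.1 Finitely Many Features

*Proof of Theorem 1.* Let $Y,Z_1,Z_2,Z_3$ be independent standard Gaussians. Put $h=\lfloor M/2\rfloor-1\ge M/5$ and
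$$a_j=\min\{1,|j-2-h|/h\}\qquad(1\le j\le M),$$
extended with period $M$. Then $a_1=a_2=a_M=1$, $a_{h+2}=0$, and $|a_t-a_{t-1}|\le1/h$. Let $F=(2Y-Z_1-Z_2)/3$. For $0<\varepsilon\le1$, the agents observe in cyclic order the features
$$x_1=Z_3+\varepsilon F,\qquad x_2=Z_3,\qquad x_j=a_jY-Z_1\quad(3\le j\le M).$$
Since $Y=x_M-x_{h+2}$, the instance is normalized.

The first prediction is a nonzero multiple of $x_1$. So $A_2$ projects $Y$ onto $\operatorname{span}\{Z_3,F\}$. For every $\varepsilon>0$ this gives $f_2=F$, $\mathcal E_2=1/3$, and $u_2=Y+Z_1+Z_2$.

Consider a reference run that starts from $f_2=F$ and uses $\varepsilon=0$ afterwards. We claim that for all $t\ge2$ it has $\mathcal E_t>0$ and
$$u_t=Y+a_tZ_1+R_tZ_2\quad\text{with }|R_t|\ge1 .$$
Suppose this holds at $t-1$. Then $f_{t-1}$ has a nonzero $Z_2$-coordinate, while the feature of $A_t$ has none and is not a multiple of $Y$. So the two inputs are linearly independent, and $\mathcal E_t>0$.

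If the feature is $Z_3$, then $u_t=u_{t-1}$ and $a_t=a_{t-1}$. Otherwise $u_t\in\operatorname{span}\{Y,Z_1,Z_2\}$, and Lemma 1 forces its first two coordinates to be $1$ and $a_t$. Finally, $\|u_t\|^2\ge3$ gives $|R_t|\ge1$. This proves the claim.

The relation $u_t-u_{t-1}\perp u_{t-1}$ reads
$$R_{t-1}(R_t-R_{t-1})=-a_{t-1}(a_t-a_{t-1}).$$
Hence $\|u_t-u_{t-1}\|^2\le2/h^2$, and the reference run satisfies
$$1/\mathcal E_t\le3+50t/M^2\le53\max\{1,t/M^2\}.$$

The projection of $Y$ onto the span of two vectors is continuous at every linearly independent pair. By induction on $t$, the true prediction tends to the reference prediction as $\varepsilon\to0$. A small enough $\varepsilon$ therefore gives the stated bound for $2\le t\le N$. For $t=1$, use $\mathcal E_1\ge\mathcal E_2$. ∎

Summing this bound and Lemma 2(b), and using $\mathcal E_t\le L^2$ for $t\le M^2$, gives the second row of Table 1.

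### 3.2 One Distribution for All Depths

*Proof of Theorem 2.* Let $Y$, $Z$, $(G_t)_{t\ge1}$, and $(B_i)_{i\ge0}$ be independent standard Gaussians. Put $h=\lfloor M/2\rfloor\ge M/3$ and $a_t=\operatorname{dist}(t,2h\mathbb Z)/h$. For $i\in\{0,1\}$ let $I_i=\{t\ge1:a_t=i\}$. Any $M$ consecutive indices meet both $I_0$ and $I_1$.

*The residuals.* Define
$$N_t=12+\frac{7t}{h^2},\qquad R_t=\sqrt{N_t-1-a_t^2-h^{-2}}\ge3 .$$
From $|R_t^2-R_{t-1}^2|\le9/h$ we get $|R_t-R_{t-1}|\le3/(2h)$. So the positive numbers $d_t$ given by
$$d_t^2=\frac{4/h^2-(R_t-R_{t-1})^2}{R_tR_{t-1}}$$
satisfy $1/(h^2N_t)\le d_t^2\le4/9$.

Join $B_0,B_1,B_2,\dots$ in order by quarter circles on the unit sphere. Let $n_1=B_0$, and let $n_t$ be the first point after $n_{t-1}$ on this curve with $\|n_t-n_{t-1}\|=d_t$. It exists because the distance from $n_{t-1}$ is continuous and eventually equals $\sqrt2$. Since $\sum_td_t=\infty$, each $B_i$ is orthogonal to all but finitely many $n_t$. Set
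$$u_t=Y+a_tZ+G_t/h+R_tn_t .$$
Then $\|u_t\|^2=N_t$, and
$$\|u_t-u_{t-1}\|^2=\frac3{h^2}+(R_t-R_{t-1})^2+R_tR_{t-1}d_t^2=N_t-N_{t-1}.$$
Thus $\langle u_t,u_{t-1}\rangle=N_{t-1}$. The intended predictions $g_t=Y-u_t/N_t$, with $g_0=0$, therefore satisfy $u_t\perp g_t$ and $u_t\perp g_{t-1}$.

*The features.* Say that a vector has *type $i$* if it is orthogonal to $u_s$ for all $s\in I_i$. Then $Z$ has type $0$ and $Y-Z$ has type $1$. Fix $t$ and write
$$g_t=\lambda_0Z+\lambda_1(Y-Z)+v,\qquad v\in\operatorname{span}\{G_t,n_t\}.$$
Only finitely many $\langle v,u_s\rangle$ are nonzero. Let $\beta=0$ if $t\in I_0\cup I_1$, and $\beta=-\lambda_0a_t$ otherwise. Define
$$y_t^0=\lambda_0Z+\sum_{s\in I_1}\langle v,u_s\rangle\,hG_s+\beta hG_t,\qquad y_t^1=g_t-y_t^0 .$$
The product $\langle hG_s,u_{s'}\rangle$ is $1$ for $s=s'$ and $0$ otherwise. It follows that $y_t^i$ has type $i$.

At least one of $y_t^0,y_t^1$ is orthogonal to $u_t$. This holds by its type if $t\in I_0\cup I_1$, and by the choice of $\beta$ otherwise. Their sum is orthogonal to $u_t$, so both are.

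Let $\mathcal F_0$ consist of $Z$ and the nonzero $y_t^0$, and let $\mathcal F_1$ consist of $Y-Z$ and the nonzero $y_t^1$, with each $y_t^i$ scaled to unit norm. These are the features. Agent $A_t$ observes $y_t^0$ and $y_t^1$. If $t\in I_i$, it also observes all of $\mathcal F_i$. The instance is $M$-covered, and it is normalized because $Y=Z+(Y-Z)$.

Suppose $f_{t-1}=g_{t-1}$. Then $g_t\in V_t$, and $Y-g_t$ is orthogonal to every input of $A_t$, so $f_t=g_t$. By induction $\mathcal E_t=1/N_t$ for all $t$. Finally, $N_t\le12+63t/M^2$. ∎

## 4 The Structure of Cyclic Paths

Fix an admissible $M$-cyclic instance, and put $\nu=1-2/M$. Assume $Y\notin V_j$ for all $j$, since otherwise the error vanishes within one pass. In Sections 4–6, the constants $c,C>0$ may depend on the instance and may change between occurrences. They never depend on time.

### 4.1 The Residual Recursion

Work in any closed subspace of $L^2$ that contains the features. Extend $V_t$ periodically to $t\in\mathbb Z$, and define
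$$W_t=\{w\perp V_t:\langle w,Y\rangle=0\},\qquad U_t=\{u\perp V_t:\langle u,Y\rangle=1\}.$$
Then $U_t=p_t+W_t$ for a unique $p_t\perp W_t$. Let $P_t$ be the projection onto $W_t$, and write $P_{t,k}=P_t\cdots P_{k+1}$, with $P_{t,t}=I$.

Let $\mathcal N=W_1^\perp+\dots+W_M^\perp$, with no closure taken. This space is invariant under every $P_t$. It contains $Y$, every $p_t$, and every $V_t$, hence also every $f_t$ and $r_t$.

For $t\ge2$, write $f_t=\alpha_tf_{t-1}+v_t$ with $v_t\in V_t$.

**Lemma 3 (One-agent recursion).** *For $t\ge2$,*
$$r_t=\alpha_tP_tr_{t-1}+\mathcal E_tp_t,\tag{1}$$
$$\langle f_t,z\rangle=\alpha_t\langle f_{t-1},z\rangle\qquad(z\in U_t).\tag{2}$$
*Moreover, $\alpha_t\to1$.*

*Proof.* The vector $r_t-\mathcal E_tp_t$ lies in $W_t$, so it equals $P_tr_t$. Since $P_t$ annihilates $Y$ and $v_t$, we have $P_tr_t=\alpha_tP_tr_{t-1}$. This gives (1). Equation (2) holds because $z\perp v_t$. By Lemma 2(b), $f_t\to Y$. So for $z=p_t$, both inner products in (2) tend to $1$. ∎

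Suppose $t_0\ge1$ satisfies $\mathcal E_{t_0}>0$ and $\alpha_t>0$ for all $t>t_0$. For $t\ge t_0$, define the *shrinkage*, *weight*, and *mass* by
$$s_t=\prod_{t_0<k\le t}\alpha_k^{-1},\qquad\omega_t=s_t\mathcal E_t,\qquad m_t=\sum_{k=t_0}^t\omega_k .\tag{3}$$
Unrolling (1) gives
$$s_tr_t=\omega_{t_0}P_{t,t_0}u_{t_0}+\sum_{k=t_0+1}^t\omega_kP_{t,k}p_k .\tag{4}$$

### 4.2 Cyclic Projections

Each term of (4) is an orbit of plain cyclic projections. Call a non-increasing sequence $\eta(n)\ge0$ *small* if $\eta(n)=o(n^{-1/2})$ and
$$\sum_{n\le N}\eta(n)^2=\begin{cases}O(1),&M=2,\\ o(\log^\nu N),&M\ge3.\end{cases}$$

**Lemma 4 (Orbits are small).** *Let $W_1,\dots,W_M$ be closed subspaces of a real Hilbert space, with projections $P_j$, and let $T=P_M\cdots P_1$. For every $b\in\sum_jW_j^\perp$, the sequence $\|T^nb\|$ is small.*

The proof is in Appendix A. By relabeling, the lemma applies in either cyclic direction and from any starting index. It also applies when $n$ counts single projections rather than passes. The maximum of finitely many small sequences is small.

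### 4.3 The Backward Orbit

To control the shrinkage, we test the predictions against an orbit that runs backwards through the sets $U_k$. Put $z_0=p_0$, and for $k\le-1$ put
$$z_k=p_k+P_kz_{k+1}\in U_k,\qquad\kappa_k=\langle p_k,z_k-z_{k+1}\rangle .$$
Note that $z_k-z_{k+1}$ is orthogonal to $W_k$ and to $Y$.

Let $t\ge t_0$ and $k\le-1$ with $k\equiv t\pmod M$. Since $r_t\in\mathcal E_tp_k+W_k$, we have $\langle f_t,z_{k+1}-z_k\rangle=\mathcal E_t\kappa_k$. Together with (2), this gives
$$s_{t+1}\langle f_{t+1},z_{k+1}\rangle=s_t\big(\langle f_t,z_k\rangle+\mathcal E_t\kappa_k\big).\tag{5}$$

**Lemma 5 (Backward orbit).**

*(a) The sequence $\|z_{-n}-z_{-n-M}\|$ is small, and $\|z_{-n}\|=o(\sqrt n)$.*

*(b) The numbers $\kappa_k$ are bounded, and $\kappa_k+\dots+\kappa_{k+M-1}\ge c$ for all sufficiently negative $k$.*

*(c) For every $b\in\mathcal N$, the numbers $\langle b,z_k\rangle$ are bounded.*

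*Proof.* We have $z_0-z_{-M}\in\mathcal N$ and $z_k-z_{k-M}=P_k(z_{k+1}-z_{k+1-M})$. Lemma 4 gives the first claim of (a), and summing gives the second. Together they imply $\|z_k\|^2-\|z_{k+M}\|^2\to0$ as $k\to-\infty$.

Since $z_k-p_k\in W_k$,
$$\kappa_k=\langle z_k,z_k-z_{k+1}\rangle=\tfrac12\big(\|z_k-z_{k+1}\|^2+\|z_k\|^2-\|z_{k+1}\|^2\big).$$
Write $\Delta_k=\sum_{j=k}^{k+M-1}\|z_j-z_{j+1}\|^2$. Then
$$\kappa_k+\dots+\kappa_{k+M-1}=\Delta_k/2+o(1).$$
By the definition of $\kappa_j$, the left side is at most $C\sqrt{\Delta_k}$. Hence $\Delta_k$ is bounded, and so is $\kappa_k$. Lemma 2(a) gives $\Delta_k\ge1/(L^2M)$, which completes (b).

For (c), it suffices to take $b\perp W_j$. Choose $k'\equiv j\pmod M$ with $k-M<k'\le k$. Then $\langle b,z_{k'}\rangle=\langle b,p_j\rangle$, and $\|z_k-z_{k'}\|$ is bounded. ∎

**Lemma 6 (Mass controls shrinkage).** *For all $t\ge t_0$, $s_t\le Cm_t$.*

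*Proof.* Let $n$ be the multiple of $M$ with $t\le n<t+M$. Telescoping (5) gives
$$s_t\langle f_t,z_{t-n}\rangle=\langle f_{t_0},z_{t_0-n}\rangle+\sum_{j=t_0}^{t-1}\omega_j\kappa_{j-n}.$$
By Lemma 5 and $m_t\ge\omega_{t_0}>0$, the right side is at most $Cm_t$. The vector $z_{t-n}$ takes at most $M$ values, so $\langle f_t,z_{t-n}\rangle\to1$. This proves the bound for large $t$, and enlarging $C$ covers the rest. ∎

## 5 The Cyclic Lower Bound

By (4), we need subspaces for which every positive mixture of points on one orbit decays slowly.

**Lemma 7 (Slow mixtures).** *Let $M\ge2$ and $2/M<\gamma<2$. There are closed subspaces $W_1,\dots,W_M$ of a separable real Hilbert space $K$, and a vector $q\perp W_1$, with the following property. For every $t\ge2$, each convex combination of the vectors*
$$P_{t,s}q\qquad(1\le s<t,\ s\equiv1\bmod M)$$
*has squared norm at least $c/(t\log^\gamma t)$.*

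We first derive the theorem from this lemma.

### 5.1 The Path

*Proof of Theorem 3.* We may assume $\gamma<2$. Enlarge $K$ by two orthonormal vectors $Y,Z$ that are orthogonal to it. Put
$$p_1=Y+Z+q,\qquad p_j=Y\quad(2\le j\le M),\qquad V_j=(\mathbb Rp_j+W_j)^\perp .$$
Then $W_j$ and $p_j$ are exactly the objects that Section 4.1 associates with $V_j$.

Party $j$ observes an orthonormal basis of $V_j$. We include $(Y-Z)/\sqrt2$ in the basis of $V_1$ and $Z$ in the basis of $V_2$. So $Y$ is a combination of two features with coefficient norm $1+\sqrt2$, and the instance is normalized.

We check that $t_0=1$ is allowed. The first residual is $p_1/\|p_1\|^2$, so $u_1=p_1$ and $\|r_1\|=1/\|p_1\|<1$. This residual is correlated with $Z$, so $\|r_2\|<\|r_1\|$. It follows that $\|r_t\|\|p_t\|\le\|r_{t-1}\|\|p_t\|<1$ for all $t\ge2$. By (2),
$$\alpha_t=\frac{1-\langle r_t,p_t\rangle}{1-\langle r_{t-1},p_t\rangle}>0 .$$

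Fix $t\ge2$, and let $J=\{1\le s<t:s\equiv1\bmod M\}$. Every $P_j$ annihilates $Y$, $Z$, and $p_j$. Applying $P_t$ to (4) therefore gives
$$s_tP_tr_t=\sum_{s\in J}\omega_sP_{t,s}q .$$

The $\alpha_k$ are positive and tend to $1$, so $\omega_k\le\omega_{k-1}/\alpha_k\le C\omega_{k-1}$. Every $k\in[2,t]$ comes at most $M$ steps after an element of $J$. Hence $m_t\le C\sum_{s\in J}\omega_s$, and Lemma 6 gives $s_t\le C\sum_{s\in J}\omega_s$. Lemma 7 now yields
$$\mathcal E_t\ge\|P_tr_t\|^2\ge\frac c{t\log^\gamma t}.\qquad∎$$

### 5.2 Proof of Lemma 7

Put $\delta=2\pi/M$. Let $\Sigma$ be the closed sector $\{|\arg\zeta|\le\nu\pi/2\}$, including $0$. It is the convex cone generated by $1-e^{-i\delta}$ and $1-e^{i\delta}$. Below, $\int$ denotes the average over $\xi$ on the unit circle.

*Correlations between scales.* On the annulus $\frac12\le|\zeta|\le2$, define
$$\psi(\zeta)=(5-2\zeta-2/\zeta)^\nu,$$
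with $\psi=1$ when $M=2$. The base has nonnegative real part, and positive real part in the interior. So $\psi$ is continuous, holomorphic in the interior, and takes values in $\Sigma$.

On the unit circle, $\psi(\xi)=\psi(\bar\xi)\in[1,9]$. The matrix
$$\Gamma_{kl}=\int\xi^{k-l}\psi(\xi)\qquad(k,l\ge1)$$
is therefore real and symmetric, and Parseval's identity gives $I\preceq\Gamma\preceq9I$.

Since $\psi(2\xi)\in\Sigma$ and $\psi(2\bar\xi)=\overline{\psi(2\xi)}$, there is a continuous function $\mu\ge0$ on the circle with
$$\psi(2\xi)=\tfrac12\big[(1-e^{-i\delta})\mu(\xi)+(1-e^{i\delta})\mu(\bar\xi)\big].$$
For $M=2$ take $\mu=1/2$. Comparing real parts and using $|5-4\xi-\bar\xi|\le5|1-\xi|$, we get
$$\mu(\xi)\le C|1-\xi|^\nu .\tag{6}$$

Let $K_1$ be the complex space $L^2(\mu)$, viewed as a real Hilbert space with $\langle F,G\rangle=\operatorname{Re}\int F\bar G\mu$. The definition of $\mu$, the substitution $\xi\mapsto\bar\xi$, and Cauchy's theorem give
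$$\big\langle(1-e^{-i\delta})\xi^k,\xi^l\big\rangle=\int\xi^{k-l}\psi(2\xi)=2^{l-k}\Gamma_{kl}.\tag{7}$$

*The subspaces.* Put $\rho_k=\rho2^{-k}$, where $\rho\in(0,1]$ is small enough that $\sum_k\rho_k^2\|\xi^k\|^2\le1/2$. The matrix with entries $\Gamma_{kl}-\rho_k\rho_l\langle\xi^k,\xi^l\rangle$ then lies between $I/2$ and $9I$. Let $e_1,e_2,\dots\in\ell^2$ be the columns of its square root. In $K=\ell^2\oplus K_1$, define
$$w_{j,k}=e_k+\rho_ke^{i(j-1)\delta}\xi^k,\qquad W_j=\overline{\operatorname{span}}\{w_{j,k}:k\ge1\}.$$
These have period $M$ in $j$. By construction and by (7),
$$\langle w_{j,k},w_{j,l}\rangle=\Gamma_{kl},\qquad\langle w_{j,k}-w_{j-1,k},w_{j,l}\rangle=\rho_k\rho_l2^{l-k}\Gamma_{kl}=\rho_k^2\Gamma_{kl}.$$
So $w_{j-1,k}-(1-\rho_k^2)w_{j,k}$ is orthogonal to $W_j$, which means
$$P_jw_{j-1,k}=(1-\rho_k^2)w_{j,k}.\tag{8}$$
Thus the scales are correlated, but each one decays at its own speed.

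*The starting vector.* Consider the series
$$X(\xi)=\sum_{k\ge1}k^{-\gamma/2}\xi^k .$$
It converges for $\xi\ne1$, and its partial sums are uniformly $O(|1-\xi|^{\gamma/2-1})$. To see this, bound the terms with $k\le1/|1-\xi|$ in absolute value, and sum the others by parts.

By (6), the squared partial sums times $\mu$ are at most $C|1-\xi|^{\gamma-1-2/M}$. This is integrable because $\gamma>2/M$. By dominated convergence, the series converges in $K_1$.

The sequence $\rho_l\langle X,\xi^l\rangle$ is square summable, and the $e_l$ are the columns of an invertible operator. So some $y\in\ell^2$ satisfies $\langle y,e_l\rangle=\rho_l\langle X,\xi^l\rangle$ for all $l$. Put $q=y-X$. Then $q\perp W_1$, and (7) gives
$$\langle q,w_{2,l}\rangle=\langle q,w_{2,l}-w_{1,l}\rangle=\big\langle(1-e^{-i\delta})X,\rho_l\xi^l\big\rangle=\sum_kk^{-\gamma/2}\rho_k\Gamma_{kl}.$$
Thus $P_2q=\sum_kk^{-\gamma/2}\rho_kw_{2,k}$. For $s<t$ with $s\equiv1\pmod M$, equation (8) gives
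$$P_{t,s}q=\sum_kk^{-\gamma/2}\rho_k(1-\rho_k^2)^{t-s-1}w_{t,k}.$$

Take $k=\lceil\log_4(2t)\rceil$, so that $\rho^2/(8t)\le\rho_k^2\le1/(2t)$. For every such $s\ge1$, the coefficient of $w_{t,k}$ is at least $k^{-\gamma/2}\rho_k/2$. The same then holds in every convex combination. Since $\Gamma\succeq I$, the squared norm of the combination is at least $\rho^2k^{-\gamma}/(32t)$. ∎

## 6 The Cyclic Upper Bound

If some $\mathcal E_t$ is zero, Theorem 4 is immediate. Otherwise Lemma 3 provides a valid $t_0$. By Lemmas 4 and 5, one small sequence $\eta(n)$ dominates
$$\|P_{t_0+n,t_0}u_{t_0}\|,\qquad\max_k\|P_{k+n,k}p_k\|,\qquad\|z_{-n}-z_{-n-M}\|.$$
Write
$$\mathcal R_D=\sum_{t=1}^D\mathcal E_t,\qquad\Lambda_D=\sum_{n=0}^D\eta(n)^2 .$$
We bound the shrinkage from both sides.

**Lemma 8 (Shrinkage is limited).** *For $D\ge t_0$, $\ \log s_D\le C+C\sqrt{\Lambda_D\mathcal R_D}$.*

**Lemma 9 (Error forces shrinkage).** *For every multiple $D\ge t_0$ of $M$, $\ \log s_D\ge c\mathcal R_D-C-C\sqrt{\Lambda_D\mathcal R_D}$.*

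*Proof of Theorem 4.* For multiples $D$ of $M$, the two lemmas give $\mathcal R_D\le C+C\sqrt{\Lambda_D\mathcal R_D}$. Hence $\mathcal R_D\le C(1+\Lambda_D)$. Since $\eta$ is small and $\mathcal R_D$ is monotone, the first claim follows.

Now suppose $\mathcal E_t\ge c/(t\log^{2/M}t)$ for all large $t$. Then $\mathcal R_D$ would be $\Omega(\log^{1-2/M}D)$ for $M\ge3$, and unbounded for $M=2$. This contradicts the first claim. ∎

### 6.1 Proof of Lemma 8

Lemmas 2(b) and 6 give $\omega_k\le Cm_k/k$. Let $\bar\eta(t)=\frac1t\sum_{n<t}\eta(n)$, and split (4) at $k=t/2$.

The terms with $k\le t/2$ have total norm at most $m_t\eta(\lceil t/2\rceil)\le2m_t\bar\eta(t)$. Each remaining term has norm at most $Cm_t\eta(t-k)/t$. Hence $s_t\|r_t\|\le Cm_t\bar\eta(t)$. Multiplying by $\|r_t\|/m_t$ gives
$$\omega_t/m_t\le C\,\bar\eta(t)\sqrt{\mathcal E_t}.$$

Since $\omega_t/m_t\to0$, for large $t$ we have
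$$\log(m_t/m_{t-1})=-\log(1-\omega_t/m_t)\le2\omega_t/m_t .$$
Hardy's inequality gives $\sum_{t\le D}\bar\eta(t)^2\le4\Lambda_D$. Summing over $t$ and applying Cauchy–Schwarz, we obtain $\log m_D\le C+C\sqrt{\Lambda_D\mathcal R_D}$. Lemma 6 finishes the proof. ∎

### 6.2 Proof of Lemma 9

In pass $n$, we use the part of the backward orbit that is about $n$ passes old. For large $n$, put
$$E_n=\mathcal E_{nM},\qquad\Phi_n=\log\big(s_{nM}\langle f_{nM},z_{-nM}\rangle\big).$$
If $t$ and $-k$ both lie in $[(n-1)M,(n+1)M]$, then $\|r_t\|=O(n^{-1/2})$ and $\|z_k\|=o(\sqrt n)$. Therefore
$$\langle f_t,z_k\rangle=1-\langle r_t,z_k\rangle=1+o(1)\tag{9}$$
as $n\to\infty$. In particular, $\Phi_n$ is well defined and equals $\log s_{nM}+o(1)$.

Apply (5) for $t=(n-1)M,\dots,nM-1$, with $k=t-2nM$. By (9) and the boundedness of $\kappa_k$, each step changes $\log(s_t\langle f_t,z_k\rangle)$ by $\mathcal E_t(\kappa_k+o(1))$. These values of $\mathcal E_t$ lie between $E_n$ and $E_{n-1}$. By Lemma 5(b), for large $n$ the total change is at least
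$$cE_{n-1}-C(E_{n-1}-E_n).$$

The $M$ steps end at the value $\Phi_n$. They start from $\Phi_{n-1}$, except that the test vector is $z_{-(n+1)M}$ instead of $z_{-(n-1)M}$. These two vectors differ by at most $2\eta(n-1)$ in norm. By (9), exchanging them changes the logarithm by at most $C\eta(n-1)\sqrt{E_{n-1}}$. Thus
$$\Phi_n-\Phi_{n-1}\ge cE_{n-1}-C(E_{n-1}-E_n)-C\eta(n-1)\sqrt{E_{n-1}} .$$

Sum this from a fixed large $n$ up to $D/M$. By monotonicity of $\mathcal E_t$, the first terms contribute at least $c\mathcal R_D-C$. The second terms telescope to a bounded quantity. By Cauchy–Schwarz, the third terms cost at most $C\sqrt{\Lambda_D\mathcal R_D}$. ∎

## 7 Classification Results

Let $\sigma$ be the sigmoid, and let the binary label $Y^c$ have conditional mean $\sigma(Y)$ given the features. The BCE loss of a logit $g$ is $\mathcal L(g)=\mathbb E[\log(1+e^g)-Y^cg]$. Agent $A_t$ forwards the minimizer $g_t$ of $\mathcal L$ over $V_t+\mathbb Rg_{t-1}$.

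We use the one-agent case of the Gaussian transfer theorem of [BHH+26b]. Suppose $\operatorname{Var}Y\le1$. Let $U$ be a finite-dimensional subspace of the centered Gaussian feature space, and let $f$ be the projection of $Y$ onto $U$. The theorem says that the minimizer of $\mathcal L$ over $U$ is $\lambda f$ for some $\lambda\in(0,1]$, and that
$$c_0\|Y-f\|^2\le\mathcal L(\lambda f)-\mathcal L(Y)\le\tfrac18\|Y-f\|^2\tag{10}$$
for a universal $c_0>0$.

*Proof of Corollary 5.* We first extend this statement to a closed subspace $U$ of any dimension. Let $f$ be the projection of $Y$ onto $U$. For any $g\in U$, the projection of $Y$ onto $\operatorname{span}\{f,g\}$ is again $f$. So the best point $\lambda f$ on the line $\mathbb Rf$ satisfies $\mathcal L(\lambda f)\le\mathcal L(g)$. It therefore minimizes $\mathcal L$ over $U$, uniquely by strict convexity.

By induction, $g_t$ is a positive multiple of $f_t$, and both protocols optimize over the same space at every step. Inequality (10) gives the corollary. ∎

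## Appendix A: Omitted Proofs

It remains to prove Lemma 4. In this appendix, $C$ depends only on $M$, and complex inner products are linear in the first argument.

We use the following case of the complete Crouzeix–Palencia theorem [CP17]. Let $S$ be a bounded operator on a complex Hilbert space, with numerical range $\mathcal W(S)=\{\langle Sx,x\rangle:\|x\|=1\}$. If $\phi_0,\dots,\phi_N$ are holomorphic near the closure of $\mathcal W(S)$, then
$$\sum_n\|\phi_n(S)x\|^2\le(1+\sqrt2)^2\,\|x\|^2\sup_{\zeta\in\mathcal W(S)}\sum_n|\phi_n(\zeta)|^2 .\tag{11}$$

*Proof of Lemma 4.* Replacing $b$ by $Tb$, we may assume $b\in W_M$. Regard $T$ as an operator on the complexification of $W_M$. Put $A=I-T$ and $[x]^2=\operatorname{Re}\langle Ax,x\rangle$. Recall the sector $\Sigma$ of half-angle $\nu\pi/2$.

**Step 1: the sector.** Given $x$, put $x_0=x$ and $x_j=P_jx_{j-1}$ for $1\le j<M$, and read indices modulo $M$. We have $\langle x_j-x_{j-1},x_j\rangle=0$ for $1\le j<M$, and $\langle Tx,x\rangle=\langle x_{M-1},x_0\rangle$. If $(\hat x_k)$ is the unitary discrete Fourier transform of $(x_j)$, then
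$$\langle Ax,x\rangle=\sum_{j=0}^{M-1}\langle x_j-x_{j-1},x_j\rangle=\sum_{k=0}^{M-1}(1-e^{-2\pi ik/M})\|\hat x_k\|^2\in\Sigma .$$
The imaginary part of this form is dominated by a multiple of its real part. Hence $|\langle Ax,y\rangle|\le C[x][y]$.

The same display gives $[x]^2=\frac12\sum_j\|x_j-x_{j-1}\|^2$, so $\|x-x_j\|\le C[x]$. Write $b=\sum_jb_j$ with $b_j\perp W_j$. Then $\langle b,x\rangle=\sum_j\langle b_j,x-x_j\rangle$. So there is a least finite constant $|b|_*$ with $|\langle b,x\rangle|\le|b|_*[x]$ for all $x$. Steps 2–4 use only this property of $b$.

**Step 2: reduction to a square root.** Let $\|x\|=1$ and $\zeta=\langle Tx,x\rangle$. By the triangle inequality and Pythagoras,
$$[x]^2\le\frac M2\sum_{j=1}^{M-1}\|x_j-x_{j-1}\|^2=\frac M2\big(1-\|x_{M-1}\|^2\big)\le\frac M2\big(1-|\zeta|^2\big).$$
Hence $|1-\zeta|\le C(1-|\zeta|)$ on $\mathcal W(T)$. By convexity, the same holds on $\mathcal W(\varrho T)$ for $0\le\varrho\le1$.

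Applying (11) to $\zeta^n(1-\zeta)$ gives $\|T^nA\|\le C/n$. For a unit vector $x$,
$$|\langle T^nb,x\rangle|^2\le|b|_*^2\,[T^{*n}x]^2\le|b|_*^2\,\|T^nA\| .$$
This recovers the bound of [RZ23]:
$$\|T^nb\|^2\le C|b|_*^2/n .\tag{12}$$

Now fix $N\ge8$, and put $\varrho=1-1/N$ and $B=I-\varrho T=I/N+\varrho A$. The operator $B$ is invertible, and $\mathcal W(B)\subseteq\Sigma$. Apply (11) with $S=\varrho T$, $\phi_n(\zeta)=\zeta^n(1-\zeta)^{1/2}$, and $x=B^{-1/2}b$. Since $\varrho^{2N}\ge1/16$,
$$\sum_{n\le N}\|T^nb\|^2\le C\|B^{-1/2}b\|^2 .\tag{13}$$

**Step 3: Harnack's inequality.** Assume $b\ne0$, and consider the entire function
$$g(z)=\langle B^{-z}b,\,B^{\bar z-1}b\rangle .$$
It satisfies $g(1/2)=\|B^{-1/2}b\|^2$. For real $\tau$ and $x=B^{-1-i\tau}b$, we have $g(i\tau)=\langle Bx,x\rangle$ and $g(1+i\tau)=\langle x,Bx\rangle$. Both values lie in $\Sigma$.

The spectrum of $B$ is a compact subset of $\Sigma\setminus\{0\}$, so it can be enclosed by a contour within $|\arg\zeta|\le\theta$ for some $\theta<\pi/2$. The Cauchy integral for the powers of $B$ then gives $g(z)=O(e^{2\theta|\operatorname{Im}z|})$ on the strip $0\le\operatorname{Re}z\le1$.

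Let $\beta\in\mathbb C$ satisfy $\operatorname{Re}(\beta\zeta)\ge0$ on $\Sigma$. Since $2\theta<\pi$, the Phragmén–Lindelöf principle gives $|e^{-\beta g}|\le1$ on the whole strip. As $\Sigma$ is a closed convex cone, $g$ maps the strip into $\Sigma$.

If $\nu=0$, then $g$ is real on the strip and hence constant. If $\nu>0$, then $g$ has no zero in the open strip, by the open mapping theorem. So $\operatorname{Re}g^{1/\nu}$ is nonnegative and harmonic there, and we apply Harnack's inequality in the disk $|z-\frac12|<\frac12$. In both cases,
$$g(1/2)\le\epsilon^{-\nu}|g(\epsilon)|\qquad(0<\epsilon\le1/2).\tag{14}$$

**Step 4: the value near the boundary.** Take $\epsilon=1/\log N$. Define the dual norms
$$\|x\|_+^2=\operatorname{Re}\langle Bx,x\rangle,\qquad\|y\|_-=\sup_{x\ne0}\frac{|\langle y,x\rangle|}{\|x\|_+}.$$
From $\|x\|^2/N\le\|x\|_+^2\le2\|x\|^2$ we get $\|x\|_-\le N\|x\|_+$ and $\|x\|_+\le2\|x\|_-$. The sector condition gives $\|Bx\|_-\le C\|x\|_+$. Also $\|b\|_-\le2|b|_*$.

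For $\lambda>0$, let $x_\lambda=(\lambda+B)^{-1}b$. Then $\|x_\lambda\|_+^2\le\operatorname{Re}\langle b,x_\lambda\rangle$, so $\|x_\lambda\|_+\le\|b\|_-$. Consequently $\lambda\|x_\lambda\|_-=\|b-Bx_\lambda\|_-\le C\|b\|_-$. Combining these estimates,
$$\|x_\lambda\|_-\le C|b|_*\min\{N,1/\lambda\},\qquad\|x_\lambda\|_+\le C|b|_*\min\{1,1/\lambda\}.$$

For $0<s<1$ we have the standard formula
$$B^{-s}b=\frac{\sin\pi s}\pi\int_0^\infty\lambda^{-s}x_\lambda\,d\lambda .$$
For $s=\epsilon$ and for $s=1-\epsilon$, the prefactor is at most $\epsilon$. Integrating the two bounds gives
$$\|B^{-\epsilon}b\|_-\le CN^\epsilon|b|_*,\qquad\|B^{\epsilon-1}b\|_+\le C|b|_* .$$
Since $N^\epsilon=e$, we obtain $|g(\epsilon)|\le C|b|_*^2$. With (13) and (14), this proves
$$\sum_{n\le N}\|T^nb\|^2\le C|b|_*^2\log^\nu N .\tag{15}$$

**Step 5: from $O$ to $o$.** Take the quotient of $W_M$ by the null space of $[\cdot]$, and complete it. On the resulting Hilbert space, the form $\langle Ax,y\rangle$ is bounded and coercive, and $y\mapsto\langle b,y\rangle$ is bounded. By the Lax–Milgram theorem and density, for every $\varepsilon>0$ there is an $x\in W_M$ with $|b-Ax|_*\le\varepsilon$.

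Apply (12) and (15) to $b-Ax$, and use $\|T^nAx\|\le C\|x\|/n$ for the remainder. This gives
$$\limsup_{n\to\infty}n\|T^nb\|^2\le C\varepsilon^2,$$
and, when $\nu>0$,
$$\limsup_{N\to\infty}\ \log^{-\nu}N\sum_{n\le N}\|T^nb\|^2\le C\varepsilon^2 .$$
Let $\varepsilon\to0$. When $\nu=0$, inequality (15) already bounds the sum. So $\|T^nb\|$ is small. ∎
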